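\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\VC}{\mathrm{VC}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{On Proper Learnability under Probabilistic Robustness:\\ A Short Impossibility Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
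\citet{raman2023proper} proved that, for every $\rho \in [0,1)$, some class of VC dimension one has no \textit{proper} PAC learner under the $\rho$-probabilistically robust loss. Their proof builds a separate class for each sample size, runs a no-free-lunch argument on it, and then modifies the classes so that they can be merged. In this work, we give a self-contained proof, under a page long, for the same $\ell_p$ adversary. It defines one class directly and defeats every proper learner with one inequality. The conclusion is also stronger: proper learning fails for every accuracy and every confidence in $(0,1)$. Finally, we show that the argument covers the worst-case robust loss, and that a single class can be hard for all $\rho$ at once.
\end{abstract}

\section{Introduction}

A classifier that is accurate on clean inputs may fail when those inputs are slightly perturbed. The usual remedy is to minimize a robust loss over a fixed hypothesis class. This is a \textit{proper} learning rule, since its output lies in the class. However, \citet{montasser2019vc} showed that under the worst-case robust loss, all proper rules can fail on a class of VC dimension one. They also showed that improper rules can learn every VC class, and such rules are now known to attain the classical PAC rates \citep{montasser2026bagging, hanneke2026optimal}.

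One might hope that proper learning returns once the classifier is allowed to err on a $\rho$ fraction of the perturbations of each example, as proposed by \citet{robey2022probabilistically}. The main theorem of \citet[Section 3]{raman2023proper} rules this out for every $\rho \in [0,1)$, in contrast to their positive results for Lipschitz losses. Their proof, the only one we know of, follows the three steps of \citet{montasser2019vc}. First, it constructs finite classes of VC dimension one whose loss classes shatter large sets. Second, for each sample size $m$, it passes to a subclass, bounds the expected error on unseen points by averaging over $\binom{3m}{2m}$ distributions, and applies a reverse Markov inequality. Third, it alters each subclass so that it fails on the points used by all the others, takes the union, and bounds the VC dimension again by a longer case analysis. The finite worst-case construction reappears in \citet{attias2022characterization}. Related impossibility theorems are known for multiclass learning \citep{daniely2014optimal} and for tolerantly robust learning \citep{ashtiani2025simplifying}.

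In this paper, we ask: \emph{how little is needed to rule out proper learning?} Our answer is to make the hypotheses correct on \textit{independent} events. After conditioning on one of these events, exactly one hypothesis is good, so a proper learner has to identify it. But conditioning multiplies probabilities by a bounded factor, so a sample of fixed size cannot single out one of arbitrarily many candidates. Our contributions are as follows.
\begin{itemize}
\itemsep0em
\item We reprove the theorem of \citet{raman2023proper} for their adversary, in the realizable setting. The proof needs no analysis of unseen points, no Markov inequality, and no merging of classes, and it invokes no outside result.
\item We show that proper learners incur risk above $\epsilon$ with probability above $\delta$ for \emph{all} $\epsilon, \delta \in (0,1)$. The earlier proof gives risk above $1/8$ with probability at least $1/7$.
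\item We recover the impossibility theorem of \citet{montasser2019vc} from the same proof, and we give one class that is hard for every $\rho$ simultaneously.
\end{itemize}

\section{Preliminaries and Notation}

We write $\N = \{1,2,\dots\}$ and $[N] = \{1,\dots,N\}$. The instance space is $\X$, the labels are $\Y = \{-1,1\}$, and $\Hc \subset \Y^{\X}$ is a hypothesis class.

\subsection{Problem Setting}

An adversary $(\G,\mu)$ consists of a set $\G$ of maps $g:\X\to\X$ and a probability measure $\mu$ on $\G$. For $\rho \in [0,1)$, the $\rho$-probabilistically robust loss and the worst-case robust loss are
$$\ell^{\rho}_{\G,\mu}(h,(x,y)) := \one\{\Prob_{g\sim\mu}[h(g(x)) \neq y] > \rho\}, \qquad \ell_{\G}(h,(x,y)) := \sup_{g\in\G}\one\{h(g(x)) \neq y\}.$$
Given a loss $\ell$ and a distribution $\D$ on $\X\times\Y$, the risk of $h$ is $R(h;\D) := \E_{z\sim\D}[\ell(h,z)]$. We call $\D$ \textit{realizable} if some $h \in \Hc$ has risk zero.

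\begin{definition}[Proper Learnability]
A proper learning rule is a map $\A:(\X\times\Y)^*\to\Hc$. The class $\Hc$ is properly PAC learnable under $\ell$ if for all $\epsilon,\delta\in(0,1)$ there are a sample size $m$ and a proper rule $\A$ such that every distribution $\D$ satisfies
$$\Prob_{S\sim\D^m}\Big[R(\A(S);\D) \leq \inf_{h\in\Hc}R(h;\D)+\epsilon\Big] \geq 1-\delta.$$
\end{definition}

We use the same adversary as \citet{raman2023proper} throughout. Fix any $d\in\N$, $p\in[1,\infty]$, and $\gamma>0$. Let $\X=\R^d$ and $B=\{u : \|u\|_p\leq\gamma\}$. The set $\G$ consists of the translations $x\mapsto x+u$ with $u\in B$. We identify $\G$ with $B$ and let $\mu$ be uniform on it.

\subsection{Complexity Measure}

\begin{definition}[VC Dimension]
The class $\Hc$ shatters a finite set of points if every labeling of that set is produced by a member of $\Hc$. The VC dimension $\VC(\Hc)$ is the supremum of the sizes of shattered sets.
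\end{definition}

\section{VC Dimension One Does Not Guarantee Proper Learning}
\label{sec:main}

The last sentence of the following theorem is the result of \citet{raman2023proper}.

\begin{theorem}
\label{thm:main}
For every $\rho\in[0,1)$, there is a class $\Hc\subset\Y^{\X}$ with $\VC(\Hc)\leq 1$ for which the following holds under the loss $\ell^{\rho}_{\G,\mu}$. For all $\epsilon,\delta\in(0,1)$, every sample size $m$, and every proper rule $\A$, some realizable distribution $\D$ satisfies
\begin{equation}
\label{eq:fail}
\Prob_{S\sim\D^m}\big[R(\A(S);\D)>\epsilon\big]>\delta.
\end{equation}
In particular, $\Hc$ is not properly PAC learnable under $\ell^{\rho}_{\G,\mu}$.
\end{theorem}

To prove Theorem \ref{thm:main}, we first construct a sequence of hypotheses such that, for any finite set of them, some example is handled correctly by exactly that set.

\begin{lemma}
\label{lem:class}
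Let $\rho\in[0,1)$ and $\ell=\ell^{\rho}_{\G,\mu}$. There are a class $\Hc=\{h_1,h_2,\dots\}$ with $\VC(\Hc)\leq 1$ and examples $z_F\in\X\times\Y$ such that
\begin{equation}
\label{eq:loss}
\ell(h_k,z_F)=\one\{k\notin F\} \qquad \text{for all } k\in\N \text{ and all finite } F\subset\N.
\end{equation}
\end{lemma}

\begin{proof}
Choose radii $\gamma\rho^{1/d}=r_0<r_1<r_2<\dots<\gamma$. Let $B_0=\{u: 0<\|u\|_p\leq r_0\}$, and let $B_k=\{u: r_{k-1}<\|u\|_p\leq r_k\}$ for $k\in\N$. These are disjoint subsets of $B$ with $\mu(B_0)=\rho$ and $\mu(B_k)>0$ for $k \in \N$. There are countably many finite sets $F\subset\N$, so we can choose centers $c_F\in\R^d$ whose balls $c_F+B$ are pairwise disjoint. Put $z_F=(c_F,1)$ and define
$$h_k(c_F+u)=-1 \quad\text{if } u\in B_0, \text{ or if } u\in B_k \text{ and } k\notin F,$$
with $h_k=1$ everywhere else. The fraction of $c_F+B$ on which $h_k=-1$ is $\rho$ when $k\in F$, and is $\rho+\mu(B_k)>\rho$ when $k\notin F$. This proves \eqref{eq:loss}.

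Every point of $\X$ is labeled $-1$ either by all hypotheses or by at most one. A point in a shattered pair would be labeled $-1$ by two hypotheses and $1$ by a third. Hence $\VC(\Hc)\leq 1$.
\end{proof}

Two ingredients of Lemma \ref{lem:class} come from earlier work. \citet{montasser2019vc} keep the VC dimension small by giving each hypothesis its own private errors, and \citet{raman2023proper} add a shared error region of mass $\rho$. The difference is in the indexing. Those papers use one hypothesis for each subset of finitely many examples, whereas we use one example for each finite subset of the hypotheses. As a result, the class does not depend on the sample size, and nothing has to be merged.

Next, we show that \eqref{eq:loss} alone rules out proper learning.

\begin{lemma}
\label{lem:lower}
Suppose that a loss $\ell$, a class $\Hc=\{h_1,h_2,\dots\}$, and examples $z_F$ satisfy \eqref{eq:loss}. Then for all $\epsilon,\delta\in(0,1)$, every $m$, and every proper rule $\A$, some realizable distribution $\D$ satisfies \eqref{eq:fail}.
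\end{lemma}

\begin{proof}
Fix $0<q<1-\epsilon$ and an integer $N>q^{-m}/(1-\delta)$. Draw $F\subset[N]$ by including each element independently with probability $q$. Let $\D_0$ be the law of $z_F$, and for $k\in[N]$ let $\D_k$ be its law conditioned on $k\in F$.

By \eqref{eq:loss}, $R(h_j;\D_k)=\Prob[j\notin F\mid k\in F]$. This is $0$ for $j=k$, and is at least $1-q>\epsilon$ for every other $j\in\N$. So $\D_k$ is realizable, and $\A$ has risk at most $\epsilon$ on $\D_k$ only when it outputs $h_k$.

Conditioning on an event of probability $q$ multiplies the probability of each example by at most $q^{-1}$, and hence that of each sample of size $m$ by at most $q^{-m}$. The $h_k$ are distinct by \eqref{eq:loss}, so
\begin{equation}
\label{eq:packing}
\sum_{k=1}^N \Prob_{S\sim\D_k^m}[\A(S)=h_k] \;\leq\; q^{-m}\sum_{k=1}^N \Prob_{S\sim\D_0^m}[\A(S)=h_k] \;\leq\; q^{-m}.
\end{equation}
Some term on the left is therefore at most $q^{-m}/N<1-\delta$, and the corresponding $\D_k$ satisfies \eqref{eq:fail}.
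\end{proof}

Lemmas \ref{lem:class} and \ref{lem:lower} together prove Theorem \ref{thm:main}. The proof applies unchanged to randomized rules, with the probabilities in \eqref{eq:packing} also taken over the randomness of $\A$.

Inequality \eqref{eq:packing} is a packing argument of the kind used in pure differential privacy \citep{hardt2010geometry}, in particular by \citet{beimel2010bounds} against proper private learners of point functions. There the bounded ratio of probabilities comes from privacy, while here it comes from conditioning. The use of exponentially many independent random coordinates is borrowed from \citet{shalev2009stochastic}, who use them to show that uniform convergence fails in stochastic convex optimization.

\section{Proper Learnability Under Other Levels of Robustness}

Since Lemma \ref{lem:lower} holds for any loss, it has further consequences. The first is Theorem 1 of \citet{montasser2019vc}, now for arbitrary $\epsilon$ and $\delta$.

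\begin{corollary}[Worst-case Robustness]
Theorem \ref{thm:main} also holds with $\ell_{\G}$ in place of $\ell^{\rho}_{\G,\mu}$.
\end{corollary}

\begin{proof}
Take the class of Lemma \ref{lem:class} with $\rho=0$. Then $B_0$ is empty, so $h_k$ equals $-1$ somewhere on $c_F+B$ if and only if $k\notin F$. Thus $\ell_{\G}$ satisfies \eqref{eq:loss}, and Lemma \ref{lem:lower} applies.
\end{proof}

The class in Lemma \ref{lem:class}, like that of \citet{raman2023proper}, is tuned to one value of $\rho$. One might therefore hope that every VC class is properly learnable at \textit{some} level. The next theorem, proved in Appendix \ref{app:all}, shows that this is false.

\begin{theorem}[One Class for All Levels]
\label{thm:all}
There is a single class $\Hc\subset\Y^{\X}$ with $\VC(\Hc)\leq 1$ that satisfies the conclusion of Theorem \ref{thm:main} for every $\rho\in[0,1)$.
\end{theorem}

\section{Conclusion}

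In this work, we derived the failure of proper probabilistically robust learning from two facts. A class of VC dimension one can have independent robust losses, and a sample of fixed size cannot reveal which of many independent events was conditioned on. Properness is essential to this argument, since the constant predictor $1$ has zero robust risk on all of our hard distributions. It would be interesting to know which other separations between proper and improper learning follow from Lemma \ref{lem:lower}.

\appendix

\section{Proof of Theorem \ref{thm:all}}
\label{app:all}

\begin{proof}
Let $\mathcal{T}$ be the countable family consisting of $\emptyset$, the singletons $\{j\}$, and the tails $\{j,j+1,\dots\}$, for $j\in\N$. Any two members of $\mathcal{T}$ are nested or disjoint. For each nonempty finite sequence $w=(T_1,\dots,T_L)$ of members of $\mathcal{T}$, choose a center $c_w$, in such a way that the balls $c_w+B$ are pairwise disjoint. Split $c_w+B$ into $L$ Borel pieces of equal volume. For $k\in\N$, let $h_k=-1$ on the $i$th piece whenever $k\in T_i$, and let $h_k=1$ everywhere else. The class $\Hc=\{h_1,h_2,\dots\}$ does not depend on $\rho$.

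For every $x\in\X$, the set $\{k: h_k(x)=-1\}$ belongs to $\mathcal{T}$. If the sets of two points are disjoint, then the labeling $(-1,-1)$ is missing. If they are nested, then one of $(-1,1)$ and $(1,-1)$ is missing. Hence $\VC(\Hc)\leq 1$.

Now fix $\rho\in[0,1)$ and a finite $F\subset\N$. Write $\N\setminus F$ as a disjoint union of $s$ members of $\mathcal{T}$, namely one tail and finitely many singletons. Choose an integer $L\geq s/(1-\rho)$ and let $a=\lfloor\rho L\rfloor$, so that $a+s\leq L$. Let $w$ consist of these $s$ sets, $a$ copies of $\N$, and $L-a-s$ copies of $\emptyset$. The fraction of $c_w+B$ on which $h_k=-1$ is $a/L\leq\rho$ when $k\in F$, and is $(a+1)/L>\rho$ when $k\notin F$. So the examples $z_F=(c_w,1)$ satisfy \eqref{eq:loss} for $\ell^{\rho}_{\G,\mu}$, and Lemma \ref{lem:lower} completes the proof.
\end{proof}

\end{document}
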